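# Optimal Flows for Conformal Regression Need Not Normalize

Claude

*Autonomous unpublished manuscript*

## Abstract

A Normalizing Flow that makes the conformity score independent of the input gives Conformal Prediction (CP) intervals the same coverage at every input. We ask whether such *factorizing* flows produce the shortest intervals with this property. Under mild regularity conditions they do not, in any heteroscedastic scale model and at any finite calibration size.

We show that any regular score becomes exactly conditionally valid after an input-dependent shift, which minimizes a convex loss. Shifting the reciprocal conditional density gives the smallest average size among all distribution-free algorithms with the same conditional coverage. We find the exact worst-case price of factorization, which is exponential in the calibration size for finitely many inputs and infinite otherwise. In smooth problems, the best factorizing score and the optimal one both exceed the oracle size by order $1/N$. The two constants are the arithmetic and the harmonic mean of the same function. Finally, we give an arithmetic condition under which validity at many calibration sizes forces factorization.

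## 1 Introduction

Calibrating a regression model, $f$, turns its prediction at an input $X$ into a Prediction Interval (PI) for the label $Y$. Conformal Prediction (CP) does this by ranking the test error among the errors on $N$ calibration samples. The resulting coverage holds for every data distribution, but only on average over the inputs. Input-conditional coverage cannot be guaranteed for all distributions by informative PIs [Vovk, 2012, Lei and Wasserman, 2014]. It can hold for the distribution the conformity score was designed for.

Colombo [2024] designs the score by transforming the residual, $A=|Y-f(X)|$, with a flow $b(A,X)$ that is increasing in $A$. The flow is trained to make the joint distribution of $B=b(A,X)$ and $X$ factorize. Corollary 2.6 of that paper shows that factorization gives exact conditional validity, and its introduction presents factorization as a guarantee of maximal efficiency.

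Two other results seem to support this view. A score is conditionally valid for *all* calibration sizes and levels only if it factorizes [Laplante, 2026]. And as $N\to\infty$, a factorizing score recovers the smallest conditionally valid sets [Izbicki et al., 2022]. A user, however, usually has one calibration size and one level.

### 1.1 Outline

We fix $N$ and the confidence level, $1-\alpha$, and ask

> *Which flows are exactly conditionally valid, and which of them gives the shortest intervals?*

The CP threshold is random, and its fluctuations cost length. A factorizing flow passes the same coverage fluctuation to every input. It is cheaper to move the fluctuation to the inputs where it costs little, while keeping the mean coverage fixed everywhere. The best way to do so has two steps:

1. start from the reciprocal conditional density, $W=1/p(Y|X)$, and
2. subtract the function $h_*(X)$ that equalizes the conditional coverage at the given $N$ and $\alpha$.

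Theorem 2.2 shows that the second step is possible for any regular score. Theorem 2.3 shows that $W-h_*(X)$ is optimal, even against full-conformal and randomized algorithms. Theorems 2.6 and 2.8 measure what factorization loses, and Theorem 2.9 says when it cannot be avoided.

### 1.2 An example

As in the example of Colombo [2024], let $X$ be uniform on $[0,1]$, with noise scale $\sigma(X)=1$ for $X<1/2$ and $\sigma(X)=5$ otherwise. To obtain closed forms, let $Y=\pm\sigma(X)U^2$, with an independent fair sign and an independent $U\sim{\rm Uniform}([0,1])$. Take $f=0$, $\alpha=1/2$ and $N$ odd, so that the threshold is the median calibration score. Compare

$$
b_{\rm fac}=\sqrt{A/\sigma(X)}=U,\qquad b_*=\sqrt{\sigma(X)A}-\frac{\sigma(X)}2=\sigma(X)\Big(U-\frac12\Big).
$$

The first flow factorizes. The second does not, since its scores are five times more spread out in the noisy region. Its test score and threshold are nevertheless independent and symmetric about 0 given $X$. Both flows therefore have coverage exactly $1/2$ at every input.

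A centered interval of conditional probability $v$ has length $2\sigma v^2$. Here $v$ depends on the calibration set and has mean $1/2$, so the average length is $3/2+{\rm E}[2\sigma(X){\rm Var}(v|X)]$. For $N=1$ we obtain

| flow | ${\rm Var}(v)$ if $\sigma=1$ | ${\rm Var}(v)$ if $\sigma=5$ | average length |
|---|---|---|---|
| $b_{\rm fac}$ | $1/12$ | $1/12$ | $2$ |
| $b_*$ | $3/20$ | $13/300$ | $28/15$ |

Since $W=4\sigma(X)U$, the score $4b_*$ is a shift of $W$. By Theorem 2.3, $28/15$ is optimal.

## 2 Theory

Let $Z_i=(X_i,Y_i)\in{\cal X}\times\mathbb R$, $i=1,\dots,N+1$, be i.i.d. with distribution $P$, where ${\cal X}$ is a standard Borel space. The test sample is $(X,Y)=Z_{N+1}$. We write

$$
n=N+1,\qquad k=\lceil(1-\alpha)n\rceil,\qquad m=n-k=\lfloor\alpha n\rfloor,\qquad \tau=k/n,
$$

and only consider sizes with $m\ge1$. All proofs are in Section 6.

### 2.1 Scores and algorithms

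A *score* is a measurable function $B=B(X,Y)$, finite almost surely, with a continuous distribution function $G$. Its conditional distribution function given $X=x$ is $G_x$. Let $Q_B$ be the $k$-th smallest of $B_1,\dots,B_N$. The CP set and its conditional coverage are

$$
C_B(x)=\{y:B(x,y)\le Q_B\},\qquad c_B(x)={\rm E}\,G_x(Q_B).
$$

Given the calibration set, the marginal coverage is $V=G(Q_B)\sim{\rm Beta}(k,m)$. In particular, ${\rm E}\,c_B(X)=\tau$.

We say that $B$ is *conditionally valid* if $c_B(X)=\tau$ almost surely. This is equivalent to $c_B(X)\ge\tau$ almost surely. We say that $B$ *factorizes* if it is independent of $X$. A factorizing score is conditionally valid.

An *algorithm* is a measurable function $\phi(Z_1,\dots,Z_n)\in[0,1]$, the probability that the test label is included in the output set. It is *distribution-free* if ${\rm E}\,\phi\ge\tau$ under every exchangeable distribution, as CP sets are. Under $P$, its conditional coverage is ${\rm E}(\phi|X)$ and its average size is

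$$
L(\phi)={\rm E}\int\phi(Z_1,\dots,Z_N,(X,y))\,dy .
$$

Scores and algorithms may be designed with full knowledge of $P$.

### 2.2 Conditional validity without factorization

We call a base score $S$ *regular* if it satisfies

**Assumption 2.1.** *The conditional distribution functions $F_x$ of $S$ are continuous. The quantiles $s_x(v)=\min\{t:F_x(t)\ge v\}$ obey ${\rm E}|s_X(v)|<\infty$ for every $v\in(0,1)$.*

For $h\in L^1(P_X)$, let $Q_h$ and $c_h$ be the threshold and the conditional coverage of $S-h(X)$. For $b\in\mathbb R^n$ with ordered entries $b_{(1)}\le\dots\le b_{(n)}$, define

$$
R(b)=\frac1n\Big(\tau\sum_{i=1}^nb_i-\sum_{i=1}^kb_{(i)}\Big),\qquad
\ell(h)={\rm E}\Big[R\big((S_i-h(X_i))_{i\le n}\big)-R\big((S_i)_{i\le n}\big)\Big].\tag{1}
$$

$R$ is the average $\tau$-pinball loss of a batch of $N+1$ scores, after an intercept has been fitted to that batch. The second term of $\ell$ only serves to keep the expectation finite. The loss is tied to coverage by

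**Theorem 2.2.** *Let $S$ be regular. Then $\ell$ is convex on $L^1(P_X)$ and*

$$
\frac{d}{dt}\ell(h+tg)\Big|_{t=0}={\rm E}\big[(c_h(X)-\tau)g(X)\big].\tag{2}
$$

*The minimum of $\ell$ is attained. The score $S-h(X)$ is conditionally valid if and only if $h$ is a minimizer.*

Take $S=\log A$. The theorem says that the reweighted residual $A/g(X)$ of Papadopoulos et al. [2008] is exactly conditionally valid for a suitable $g=e^h$. This holds even when the shape of the noise varies with $X$, so that no reweighted residual factorizes.

### 2.3 The optimal flow

In this subsection and the next, $Y$ has a conditional density and $W=1/p(Y|X)$ is regular. We set $W=\infty$ where the density vanishes, and write $F_x$ and $w_x(v)$ for the conditional distribution and quantile functions of $W$.

A *scale model* is $Y=f(X)+\sigma(X)\varepsilon$ with $\sigma>0$ and $\varepsilon$ independent of $X$. In such a model, $W$ is regular if ${\rm E}\,\sigma(X)<\infty$ and every positive level set of the noise density has measure zero. The shortest sets are identified in

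**Theorem 2.3.** *Let $h_*$ minimize $\ell$ for $S=W$, and let $L_*$ be the average size of the CP set of*

$$
B_*=\frac1{p(Y|X)}-h_*(X).
$$

1. *Every distribution-free algorithm with ${\rm E}(\phi|X)=\tau$ has $L(\phi)\ge L_*$. If $L(\phi)=L_*<\infty$, then $\phi={\bf 1}(Y\in C_{B_*}(X))$ almost surely.*
2. *Among distribution-free algorithms with ${\rm E}(\phi|X)\ge\tau$, the smallest average size is attained by $\{y:1/p(y|x)-h_+(x)\le\max(Q_{h_+},0)\}$, for some integrable $h_+\ge0$.*

For symmetric unimodal noise, $B_*$ is increasing in $A$ and gives intervals centered at $f(X)$. Its range may depend on $X$, whereas Colombo [2024, Assumption 2.2] requires a common range. That requirement does not change the infimum, as shown by

**Corollary 2.4.** *Suppose that, for each $x$, $p(y|x)$ is a positive function of $A=|y-f(x)|$ with negative derivative on $A>0$, and that ${\rm E}|\log A|<\infty$. For every $\epsilon>0$ there is a conditionally valid flow*

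$$
b_\epsilon(A,X)=W+\epsilon\log A-h_\epsilon(X)
$$

*with average size at most $L_*+\epsilon\,{\rm E}|\log A|$. It has $\partial_Ab_\epsilon>0$ and maps $(0,\infty)$ onto $\mathbb R$ for every $X$.*

### 2.4 The price of factorization

The smallest set of conditional probability $v$ at $x$ has size

$$
L_x(v)=\int_0^vw_x(u)\,du=\int_0^\infty(v-F_x(t))_+\,dt .
$$

Let $L_{\rm fac}$ be the smallest average size over all factorizing scores. It is compared with $L_*$ in

**Corollary 2.5.** *$L_{\rm fac}={\rm E}\,L_X(V)$, with $V$ independent of $X$, and it is attained by the highest-density score $U=F_X(W)$. If $L_*<\infty$, then $L_{\rm fac}=L_*$ if and only if $W-h(X)$ is independent of $X$ for some $h$. In a scale model, this happens if and only if $\sigma(X)$ is almost surely constant.*

In a scale model, factorization is thus optimal only when there is nothing to localize. Let

$$
\pi_*=\inf\{P_X(D):P_X(D)>0\}.
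$$

This is the probability of the rarest input if $X$ takes finitely many values, and 0 otherwise. The largest possible loss is given by

**Theorem 2.6.** *Fix $P_X$, $N$ and $\alpha$. Over all conditional densities with $W$ regular and $L_*<\infty$,*

$$
\sup\frac{L_{\rm fac}}{L_*}=\pi_*^{-\lfloor\alpha(N+1)\rfloor},
$$

*where the right side is infinite if $\pi_*=0$. The supremum is the same over scale models with at most two values of $\sigma$ and bounded, symmetric, unimodal noise.*

For two equally likely inputs, $N=100$ and $\alpha=0.05$, the factor is 32. The extremal noise has a rare and very wide component. For a fixed smooth distribution the loss is smaller, and we can compute it under

**Assumption 2.7.** *There are $C,r>0$ with $w_x(v)\le C(1-v)^{-r}$ for all $x$ and $v$. The functions $w_x$ are differentiable on a common neighborhood of $1-\alpha$. As $v\to1-\alpha$, $w_x'(v)\to\kappa(x)$ uniformly in $x$, where $0<\inf\kappa\le\sup\kappa<\infty$.*

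Let $L_0={\rm E}\,L_X(\tau)$ be the size of the oracle set, which ignores the calibration data and has no distribution-free guarantee. The cost of adding the guarantee is given by

**Theorem 2.8.** *Under Assumption 2.7, as $N\to\infty$,*

$$
L_{\rm fac}=L_0+\frac{\alpha(1-\alpha)}{2N}\,{\rm E}\,\kappa(X)+o(N^{-1}),\qquad
L_*=L_0+\frac{\alpha(1-\alpha)}{2N}\,\frac1{{\rm E}[1/\kappa(X)]}+o(N^{-1}).
$$

*The second expansion also holds for the infimum of $L(\phi)$ over all algorithms with ${\rm E}(\phi|X)\ge\tau$ under $P$ and marginal coverage at least $\tau$ under every i.i.d. distribution.*

In a scale model, $\kappa$ is proportional to $\sigma$. Factorization then multiplies the excess length by ${\rm E}[\sigma]\,{\rm E}[1/\sigma]$ asymptotically, whatever the noise shape and the level. In the Gaussian example of Colombo [2024], the factor is $9/5$.

### 2.5 When factorization is necessary

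The shift $h_*$ depends on $N$, while a factorizing score works for every $N$. Write $1-\alpha=j/q$ in lowest terms, and let ${\cal N}$ be the set of calibration sizes at which a given score is conditionally valid. Call a residue class modulo $q$ *heavy* if $\sum1/N=\infty$ over the elements of ${\cal N}$ in that class. A single level can force factorization, by

**Theorem 2.9.** *If two residue classes are heavy, the score factorizes. One class is not enough. If $P_X$ is not a point mass, any uniform factorizing score can be composed with input-dependent increasing diffeomorphisms so that it no longer factorizes but stays conditionally valid on an entire prescribed residue class.*

At 90% confidence, a non-factorizing flow can be conditionally valid for all of $N=9,19,29,\dots$ at once. It cannot also be valid for all of $N=10,20,30,\dots$.

## 3 Implementation

Equation (1) replaces the flow likelihood with an objective that needs no target distribution. Let $h_\theta$ be a parametric shift. Draw a batch of exactly $N+1$ samples from a training set kept apart from the calibration set. Set $a_i=1$ for the $k$ smallest values of $S_i-h_\theta(X_i)$ and $a_i=0$ for the others. The gradient of the batch loss is

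$$
\frac1n\sum_{i=1}^n(a_i-\tau)\nabla_\theta h_\theta(X_i).
$$

The problem is convex if $h_\theta$ is linear in $\theta$. Marginal validity holds however well the shift is trained. The effect of imperfect training on conditional validity is bounded in

**Theorem 3.1.** *Let $S$ be regular, with $|F_x(t)-F_x(t')|\le K|t-t'|^\beta$ for all $x,t,t'$ and some $\beta\in(0,1]$. For every $h\in L^1(P_X)$,*

$$
{\rm E}\,|c_h(X)-\tau|^{1+1/\beta}\le(1+1/\beta)\,K^{1/\beta}\,\big(\ell(h)-\min\ell\big).
$$

*If $S=W$, the CP set of $W-h(X)$ has average size at most $L_*+{\rm E}[(c_h(X)-\tau)h(X)]$.*

If the conditional densities of $S$ are bounded by $K$, the mean squared coverage gap is at most $2K$ times the excess loss. There is no additional term for the finite calibration size.

## 4 Related work

**Factorizing scores.** Independence of score and input is the target in Chernozhukov et al. [2021], Izbicki et al. [2022], Dewolf et al. [2023] and Colombo [2024]. Laplante [2026, Theorem 1] proves that it is equivalent to conditional validity at all sizes and levels. Theorem 2.9 draws the same conclusion from one rational level and two heavy residue classes. Its proof follows the use of Müntz's theorem in moment problems for order statistics, as in Hill and Spruill [1994].

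**Optimal scores.** The closest result is that of Tibshirani et al. [2026]. They prove that CP with the score $1/p(y|x)$ has the smallest average size among all algorithms that are marginally valid under exchangeability. Li [2026] extends this to covariate shift. Neither result imposes conditional coverage. Theorem 2.3 uses their permutation and Neyman–Pearson argument, together with a multiplier for the conditional constraint whose existence is Theorem 2.2.

The optimality results for conditionally valid scores in Chernozhukov et al. [2021] and Izbicki et al. [2022] are first-order asymptotic statements, which do not separate $L_{\rm fac}$ from $L_*$. Kiyani et al. [2024] use duality between length and conditional validity for population-level sets. To our knowledge, the finite-$N$ optimum and the prices in Theorems 2.6 and 2.8 are new.

**Training a shift.** Gibbs et al. [2023] obtain coverage over function classes from the stationarity conditions of the pinball loss. Plassier et al. [2025] shift or rescale a score by its conditional quantile. Their coverage bound keeps a term of order $N^{-1/2}$ even when that quantile is known. Chen and Li [2026, Proposition 3.4] show that the coverage error under population calibration is the gradient of a shift-invariant profiled risk. Equation (2) is an exact finite-$N$ counterpart. The idea of recovering additive shifts from selection probabilities through a convex potential is classical in discrete choice [Galichon and Salanié, 2022].

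## 5 Discussion and limitations

Our results identify what a flow should be trained to approximate. Like the exact factorizing flow, $B_*$ depends on $P$, so the impossibility theorems for conditional validity are not contradicted. Theorem 3.1 controls errors in the shift but not errors in an estimated density. We report no experiments.

Conditional coverage is averaged over the calibration set, as in Colombo [2024]. The optimal flow saves length by letting the realized coverage vary more at inputs where this is cheap, and its sets can be empty there. A user who wants equal coverage across inputs for each realized calibration set should still factorize. In smooth problems the saving is of order $1/N$, so it matters mainly for small calibration sets or strong heteroscedasticity. Theorem 2.9 does not classify all sets of calibration sizes and does not cover irrational levels.

## References

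- Q. Chen and B. Li. How synthetic labels improve conformal prediction: A perspective on conditional coverage. arXiv:2609.33482, 2026.
- V. Chernozhukov, K. Wüthrich, and Y. Zhu. Distributional conformal prediction. *PNAS*, 118, 2021.
- N. Colombo. Normalizing flows for conformal regression. *UAI*, 2024. arXiv:2406.03346.
- N. Dewolf, B. De Baets, and W. Waegeman. Conditional validity of heteroskedastic conformal regression. arXiv:2309.08313, 2023.
- A. Galichon and B. Salanié. Cupid's invisible hand: Social surplus and identification in matching models. *Review of Economic Studies*, 89, 2022.
- I. Gibbs, J. Cherian, and E. Candès. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.
- T. Hill and M. Spruill. On the relationship between convergence in distribution and convergence of expected extremes. *Proc. AMS*, 121, 1994.
- R. Izbicki, G. Shimizu, and R. Stern. CD-split and HPD-split: Efficient conformal regions in high dimensions. *JMLR*, 23, 2022.
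- S. Kiyani, G. Pappas, and H. Hassani. Length optimization in conformal prediction. *NeurIPS*, 2024.
- F. Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852, 2026.
- J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 76, 2014.
- Z. Li. Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866, 2026.
- H. Papadopoulos, A. Gammerman, and V. Vovk. Normalized nonconformity measures for regression conformal prediction. *AIA*, 2008.
- V. Plassier, A. Fishkov, V. Dheur, M. Guizani, S. Ben Taieb, M. Panov, and E. Moulines. Rectifying conformity scores for better conditional coverage. *ICML*, 2025. arXiv:2502.16336.
- R. Tibshirani, R. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.
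- V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

## 6 Proofs

Scores have no ties almost surely. We call sample $i$ *accepted*, and set $a_i=1$, if its score is among the $k$ smallest of all $n$ scores. Otherwise $a_i=0$. The test label is covered exactly when $a_n=1$.

**Proof of Theorem 2.2.** $R(b)$ is the maximum of $\frac1n\sum_i(\tau-a_i)b_i$ over all $a\in\{0,1\}^n$ with $\sum_ia_i=k$. Hence $\ell$ is convex, 1-Lipschitz on $L^1$, and unchanged when a constant is added to $h$. Without ties, $\partial_iR=(\tau-a_i)/n$. Dominated convergence and exchangeability give (2). By convexity, $h$ is a minimizer if and only if $c_h=\tau$ almost surely.

It remains to prove existence. For integrable $e\ge0$, the set $\{|h|\le e\}$ is weakly compact in $L^1$. The continuous convex function $\ell$ is weakly lower semicontinuous, so it attains its minimum on that set. It suffices to find a minimizing sequence with an integrable envelope.

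*Step 1: bounded shifts.* Let $h_M$ minimize $\ell$ over $\{|h|\le M\}$. Bounded functions are dense in $L^1$, so $\ell(h_M)\to\inf\ell$ as $M\to\infty$. By (2), almost surely,

$$
c_{h_M}\le\tau\ \text{ on }\{h_M>-M\},\qquad c_{h_M}\ge\tau\ \text{ on }\{h_M<M\}.\tag{3}
$$

*Step 2: the values of $h_M$ cannot spread out.* Put $\epsilon=\tau(1-\tau)/2$, $\eta=\epsilon/(3n)$ and $\delta=\eta^n/(2kn)$. Choose $K>0$ with ${\rm Prob}(|S|>K)\le\delta$.

Suppose ${\rm Prob}(h_M(X)>t)\in[\eta,1-\eta]$, which forces $t\ge-M$. Let $\nu$ count the $i\le n$ with $h_M(X_i)>t$, and let $\nu'$ count those of them that are accepted. By (3), ${\rm E}\nu'\le\tau{\rm E}\nu$. The quantity $\min(\nu,k)-\tau\nu$ is nonnegative and equals $1-\tau$ when $\nu=1$. Therefore

$$
{\rm E}[\min(\nu,k)-\nu']\ge(1-\tau){\rm Prob}(\nu=1)\ge(1-\tau)n\eta^n\ge\eta^n .
$$

If all $|S_i|\le K$ and no $h_M(X_i)$ lies in $(t,t+2K]$, the $\nu$ counted samples have the lowest scores, so $\nu'=\min(\nu,k)$. A union bound gives

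$$
\eta^n\le kn\big[\delta+{\rm Prob}(t<h_M(X)\le t+2K)\big],
$$

that is, ${\rm Prob}(t<h_M(X)\le t+2K)\ge\delta$.

Let $t_M\in[-M,M]$ be the lower $\eta$-quantile of $h_M(X)$. Starting from $t_M$, each step of length $2K$ lowers the upper-tail probability by at least $\delta$, until that probability is below $\eta$. Thus $g_M=h_M-t_M$ satisfies

$$
{\rm Prob}\big(|g_M(X)|>2K\lceil1/\delta\rceil\big)\le2\eta .
$$

With $K'=K+2K\lceil1/\delta\rceil$, we obtain ${\rm Prob}(|Q_{g_M}|>K')\le N(\delta+2\eta)\le\epsilon$.

*Step 3: the envelope.* We have $c_{h_M}(x)={\rm E}\,F_x(g_M(x)+Q_{g_M})$. Where $g_M(x)>0$, (3) gives $F_x(g_M(x)-K')\le\tau+\epsilon$. Where $g_M(x)<0$, it gives $F_x(g_M(x)+K')\ge\tau-\epsilon$. Since $\tau-\epsilon>0$ and $\tau+2\epsilon<1$,

$$
|g_M(x)|\le K'+|s_x(\tau-\epsilon)|+|s_x(\tau+2\epsilon)| .
$$

The right side is integrable and does not depend on $M$. Since $\ell(g_M)=\ell(h_M)$, the $g_M$ are the required sequence. $\square$

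**Proof of Theorem 2.3.** Let $\phi$ be distribution-free, and let $\phi_i$ be its average over all orderings of the data that put $Z_i$ last. The uniform distribution on the orderings of a fixed sequence is exchangeable, so $\sum_i\phi_i\ge k$ everywhere. Under $P$, ${\rm E}[\phi_i\,g(Z_i)]={\rm E}[\phi\,g(Z_n)]$ for every $g$ with integrable negative part. Also $L(\phi)\ge{\rm E}[\phi W]$, with equality if labels of zero density are never included. Equality holds for both sets in the statement.

*Part 1.* We argue for any regular $S$ with integrable negative part. Let $h$ minimize $\ell$ and let $B_i=S_i-h(X_i)$. Since ${\rm E}\sum_i\phi_i=n\tau=k$, we have $\sum_i\phi_i=k$ almost surely. Hence

$$
\sum_i\phi_iB_i\ge\sum_ia_iB_i,\tag{4}
$$

with equality only if $\phi_i=a_i$ for all $i$. Both algorithms have conditional coverage $\tau$, so ${\rm E}[\phi\,h(X)]=\tau{\rm E}\,h(X)={\rm E}[a_nh(X)]$. Taking expectations in (4) gives

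$$
{\rm E}[\phi S]\ge{\rm E}[a_nS].\tag{5}
$$

For $S=W$, this is $L(\phi)\ge L_*$. If $L(\phi)=L_*<\infty$, then (4) is an equality almost surely, so $\phi_n=a_n\in\{0,1\}$. Since $\phi_n$ is an average of numbers in $[0,1]$, one of which is $\phi$, we get $\phi=a_n$.

*Part 2.* Start from $h_0=0$ and set

$$
h_{l+1}(x)=\min\{t\ge0:{\rm E}\,F_x(t+\max(Q_{h_l},0))\ge\tau\}.
$$

Increasing $h$ decreases $Q_h$, so the sequence is nondecreasing by induction. It is bounded by $w_x(\tau)$ and therefore converges to an integrable $h_+$. By continuity of $F_x$, the stated set has conditional coverage at least $\tau$, with equality wherever $h_+>0$. It contains a CP set, so it is distribution-free.

Let $B_i=W_i-h_+(X_i)$, $\lambda=\max(B_{(k)},0)$ and $a_i^+={\bf 1}(B_i\le\lambda)$, where $B_{(k)}$ is taken among all $n$ scores. The stated set covers $Y$ exactly when $a_n^+=1$. If $\lambda>0$, then $\sum_ia_i^+=k$. Thus

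$$
\sum_i(\phi_i-a_i^+)B_i=\sum_i(\phi_i-a_i^+)(B_i-\lambda)+\lambda\sum_i(\phi_i-a_i^+)\ge0 .
$$

Moreover, ${\rm E}[\phi\,h_+(X)]\ge\tau{\rm E}\,h_+(X)={\rm E}[a_n^+h_+(X)]$. Together these give ${\rm E}[\phi W]\ge{\rm E}[a_n^+W]$. $\square$

**Proof of Corollary 2.4.** For each $x$, $S=W+\epsilon\log A$ has a positive derivative in $A$ and maps $(0,\infty)$ onto $\mathbb R$. Both summands increase with $A$, so their conditional quantiles add. The conditional $v$-quantile of $\log A$ has absolute value at most ${\rm E}(|\log A|\mid X)/\min(v,1-v)$. Hence $S$ is regular, and its negative part is integrable.

Let $h_\epsilon$ be given by Theorem 2.2. Apply (5) with $\phi$ the CP algorithm of $B_*$. This gives

$$
{\rm E}[a_nW]\le L_*+\epsilon\,{\rm E}[(\phi-a_n)\log A]\le L_*+\epsilon\,{\rm E}|\log A|.\qquad\square
$$

**Proof of Corollary 2.5.** A set $C$ of conditional probability $v$ at $x$ obeys

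$$
|C|\ge\int_0^\infty{\rm Prob}(W>t,\,Y\in C\mid X=x)\,dt\ge\int_0^\infty(v-F_x(t))_+\,dt=L_x(v).\tag{6}
$$

For $v<1$, equality holds for $\{y:F_x(W)\le v\}$. A factorizing score has conditional probability $G_x(Q_B)=V$ at almost every $x$, and $U$ is uniform and independent of $X$. This proves the first claim.

Suppose $L_{\rm fac}=L_*<\infty$. By Theorem 2.3, ${\bf 1}(B_*\le Q_{B_*})={\bf 1}(U\le Q_U)$ almost surely. Let $G$ and $G_x$ refer to $B_*$. Conditioning on $X$ and the calibration set gives $G_X(Q_{B_*})=Q_U$. Averaging over $X$ gives $G(Q_{B_*})=Q_U$.

The laws of $Q_{B_*}$ and $B_*$ have the same null sets. So, for almost every $x$, $G_x=G$ holds $G$-almost everywhere. Since $G$ is continuous and $G_x$ is monotone, it holds everywhere. Thus $W-h_*(X)$ is independent of $X$.

Conversely, suppose $W-h(X)$ is independent of $X$. Then $h(X)$ differs from $w_X(1/2)$ by a constant and is integrable. The score is conditionally valid, so $h$ minimizes $\ell$, and this factorizing score attains $L_*$.

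In a scale model, $W=\sigma(X)W_0$, where $W_0$ is continuous and independent of $X$. The conditional interquartile range of $W-h(X)$ is a fixed positive multiple of $\sigma(X)$. Independence therefore forces $\sigma(X)$ to be constant. If it is constant, $h=0$ works. $\square$

**Proof of Theorem 2.6.** For $s\in[0,1]$, let $\Psi(s)={\rm E}(V-1+s)_+$. Since $1-V\sim{\rm Beta}(m,k)$,

$$
\Psi(s)={\rm const}\cdot s^{m+1}\int_0^1(1-u)u^{m-1}(1-su)^{k-1}\,du .
$$

Hence $\Psi(s)/s^{m+1}$ is nonincreasing and has a finite positive limit at 0. Also, $\Psi$ is convex with $\Psi(0)=0$, so it is superadditive.

*Upper bound.* We may assume $\pi_*>0$, so that $X$ takes finitely many values $x_l$ with probabilities $\pi_l\ge\pi_*$. Let $s_l(t)=1-F_{x_l}(t)$. Corollary 2.5 gives $L_{\rm fac}=\int_0^\infty\sum_l\pi_l\Psi(s_l(t))\,dt$.

Given the calibration set, $C_{B_*}$ has marginal probability $V$. The argument of (6), without conditioning on $X$, gives

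$$
L_*\ge\int_0^\infty\Psi\Big(\sum_l\pi_ls_l(t)\Big)dt\ge\int_0^\infty\sum_l\pi_l^{m+1}\Psi(s_l(t))\,dt\ge\pi_*^mL_{\rm fac}.
$$

Since $L_*\le L_{\rm fac}$, this also settles the case $\pi_*=1$.

*Lower bound.* Take $D$ with $\pi=P_X(D)\in(0,1)$, a small $s>0$, and $\xi\ge2$. Let $w(v)=1+v$ for $v\le1-s$ and $w(v)=\xi+v$ for $v>1-s$. Let $\varepsilon=\pm\frac12\int_0^Uw$, with a fair sign and $U$ uniform. Its density at that value is $1/w(U)$, so it is bounded, symmetric and unimodal. Put $\sigma=\xi$ on $D$ and $\sigma=1$ elsewhere. Then $W=\sigma(X)w(U)$ is regular and

$$
L_{\rm fac}\ge\pi\xi^2\Psi(s).
$$

For $e\in[-1,1]$, define a score that is infinite outside the support and otherwise equals

$$
B=\begin{cases}U&X\notin D,\\ U-e&X\in D,\ U\le1-s,\\ U+3&X\in D,\ U>1-s.\end{cases}
$$

Its conditional coverage is constant on $D$ and on the complement of $D$. The value on $D$, $c(e,s)$, does not depend on $\xi$, and it is continuous by dominated convergence. With $\nu\sim{\rm Bin}(n,\pi)$,

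$$
c(-1,s)=\frac{{\rm E}(\nu-m)_+}{n\pi}<\tau<\frac{{\rm E}\min(\nu,k)}{n\pi}=c(1,0).
$$

For small $s$, some $e$ therefore gives $c(e,s)=\tau$. The marginal coverage is $\tau$, so this score is conditionally valid.

The third case in the definition of $B$ has probability $\pi s$ and holds the highest scores. The test sample falls in it and is covered with probability $\Psi(\pi s)$. In that case $W\le\xi(\xi+1)$, and in the other cases $W\le2\xi$. By Theorem 2.3,

$$
L_*\le\xi(\xi+1)\Psi(\pi s)+2\xi .
$$

Letting $\xi\to\infty$ shows that the supremum is at least $\pi\Psi(s)/\Psi(\pi s)$. This tends to $\pi^{-m}$ as $s\to0$. Finally, choose $D$ with $\pi$ arbitrarily close to $\pi_*$. $\square$

**Proof of Theorem 2.8.** Write $H=1/{\rm E}[1/\kappa(X)]$. Note that $\tau\to1-\alpha$ and ${\rm Var}(V)=\tau(1-\tau)/(n+1)$. Since ${\rm Prob}(V\le v)={\rm Prob}({\rm Bin}(N,v)\ge k)$, Hoeffding's inequality makes ${\rm Prob}(|V-\tau|>d)$ exponentially small for each fixed $d>0$.

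*Step 1: a family of conditionally valid scores.* Let $\omega(x)$ be bounded away from 0 and $\infty$, with ${\rm E}\,\omega(X)=1$. Let $\gamma=1/\sup\omega$ and

$$
\psi_e(v)=\max\{-\gamma v,\ \min\{v-\tau-e,\ \gamma(1-v)\}\}.
$$

For small fixed $d$ and $|e|\le d$, this function vanishes at 0 and 1 and equals $v-\tau-e$ on $|v-\tau|\le d$. Hence ${\rm E}\,\psi_e(V)+e$ is exponentially small, uniformly in $|e|\le d$. By the intermediate value theorem, some exponentially small $e$ gives ${\rm E}\,\psi_e(V)=0$. For this $e$, define

$$
T_x(v)=v+(\omega(x)-1)\psi_e(v).
$$

The slopes of $T_x$ are $\omega(x)$ and $1+\gamma-\gamma\omega(x)\ge\gamma$. So $T_x$ is an increasing bijection of $[0,1]$, and $1-T_x(v)\ge c(1-v)$ for a constant $c>0$.

The score $T_X^{-1}(U)$ has conditional distribution function $T_x$. It is marginally uniform because ${\rm E}\,\omega=1$. Its threshold is therefore $V$, its conditional coverage is ${\rm E}\,T_x(V)=\tau$, and its average size is ${\rm E}\,L_X(T_X(V))$.

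*Step 2: their size.* As $u$ and $\tau$ tend to $1-\alpha$, uniformly in $x$,

$$
L_x(u)-L_x(\tau)-w_x(\tau)(u-\tau)=\tfrac12(\kappa(x)+o(1))(u-\tau)^2.\tag{7}
$$

Substitute $u=T_x(V)$. The linear term has mean zero. On $|V-\tau|\le d$, we have $u-\tau=\omega(x)(V-\tau)+O(|e|)$.

Off that event, the left side of (7) is at most a constant times $(1-V)^{-r}$. Since ${\rm E}(1-V)^{-2r}\to\alpha^{-2r}$, the Cauchy–Schwarz inequality makes this contribution exponentially small. Letting $N\to\infty$ and then $d\to0$,

$$
{\rm E}\,L_X(T_X(V))=L_0+\frac{\alpha(1-\alpha)}{2N}{\rm E}[\kappa\omega^2]+o(N^{-1}).
$$

The choice $\omega=1$ gives the expansion of $L_{\rm fac}$. The choice $\omega=H/\kappa$ has ${\rm E}[\kappa\omega^2]=H$, and Theorem 2.3 gives the upper bound on $L_*$.

*Step 3: a bound near the oracle threshold.* Let $B=W-w_X(\tau)$ have distribution function $G$, and let $J(\lambda)=\int_0^\lambda(G(u)-\tau)\,du$. Then

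$$
J(\lambda)=\begin{cases}{\rm E}[(\lambda-B)_+{\bf 1}(B>0)]&\lambda\ge0,\\ {\rm E}[(B-\lambda)_+{\bf 1}(B\le0)]&\lambda\le0.\end{cases}
$$

Fix $\epsilon>0$. For large $N$ and all $u$ in a fixed neighborhood of 0, Assumption 2.7 gives $|F_x(w_x(\tau)+u)-\tau|\le(1+\epsilon)|u|/\kappa(x)$. We also have $J(\lambda)\le|\lambda|$ everywhere. Hence

$$
J(\lambda)\le\frac{1+\epsilon}{2H}\lambda^2+C_\epsilon\lambda^4\quad\text{for all }\lambda.\tag{8}
$$

Since $w_x\ge0$ and its slope is bounded below near $\tau$, we also have $w_x(\tau)\ge c_0>0$ for all $x$ and all large $N$.

*Step 4: the lower bound.* Let $\phi$ belong to the larger class in the statement, which includes the CP algorithm of $B_*$. We use a change of measure of Hammersley–Chapman–Robbins type.

Fix $\theta>0$ and put $t=\theta/\sqrt N$, $\phi_0={\bf 1}(B_n\le0)$ and $\zeta_i=\tau-{\bf 1}(B_i\le0)$. The $\zeta_i$ have mean 0 and variance $s^2=\tau(1-\tau)$. Let $\Lambda_l=\prod_{i\le l}(1+t\zeta_i)$. For large $N$, $\Lambda_n$ is the likelihood ratio of an i.i.d. distribution, so ${\rm E}[\phi\Lambda_n]\ge\tau$. Direct computation gives ${\rm E}[\phi_0\Lambda_n]=\tau-ts^2$. We also have ${\rm E}(\phi-\phi_0|X)\ge0$. For $0<\mu\le c_0$, these facts give

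$$
L(\phi)-L_0\ge{\rm E}[(\phi-\phi_0)(B_n+\mu)]\ge\mu ts^2+{\rm E}\big[(\phi-\phi_0)\big(B_n-\mu(\Lambda_n-1)\big)\big].
$$

On $\{B_n>0\}$ and on $\{B_n\le0\}$, the quantity $\mu(\Lambda_n-1)$ equals, respectively,

$$
\lambda_1=\mu\big((1+t\tau)\Lambda_N-1\big),\qquad\lambda_0=\mu\big((1-t(1-\tau))\Lambda_N-1\big).
$$

Both are independent of $Z_n$. Minimizing pointwise over $\phi\in[0,1]$,

$$
L(\phi)-L_0\ge\mu ts^2-{\rm E}\big[J(\max(\lambda_1,0))+J(\min(\lambda_0,0))\big].
$$

Now ${\rm E}\Lambda_N^2=(1+t^2s^2)^N=e^{\theta^2s^2}+o(1)$, and ${\rm E}\Lambda_N^4=(1+O(t^2))^N$ is bounded. Both $\lambda_0/\mu$ and $\lambda_1/\mu$ are within $O(t)$ of $\Lambda_N-1$ in $L^4$. By (8), the last expectation is at most

$$
\frac{(1+\epsilon)\mu^2}{2H}\big(e^{\theta^2s^2}-1+o(1)\big)+O(\mu^4).
$$

Take $\mu=H/(\theta\sqrt N)$, which is below $c_0$ for large $N$. Uniformly in $\phi$,

$$
N(L(\phi)-L_0)\ge Hs^2-\frac{(1+\epsilon)H}{2}\cdot\frac{e^{\theta^2s^2}-1}{\theta^2}-o(1).
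$$

Let $N\to\infty$ and then $\epsilon,\theta\to0$. The right side tends to $H\alpha(1-\alpha)/2$. $\square$

**Proof of Theorem 2.9.** Replacing $B$ by $G(B)$ changes neither the ranks nor the independence of $X$, almost surely. We may thus assume that $B$ is uniform. With $D_x(u)=G_x(u)-u$, validity at size $N$ means

$$
\int_0^1D_x(u)\,u^{k-1}(1-u)^{m-1}du=0\quad\text{for almost every }x.\tag{9}
$$

Adding $q$ to $N$ multiplies the weight in (9) by $t(u)=u^j(1-u)^{q-j}$. This function increases up to $u=1-\alpha$ and then decreases. Let $u_-(t)<u_+(t)$ be its inverse branches on $(0,t_{\max})$.

Fix a residue class. Let $N_0$ be its smallest admissible size and $\chi$ the weight at $N_0$. At size $N_0+iq$, (9) becomes $\int_0^{t_{\max}}t^i\,\Sigma(t)\,dt=0$, where

$$
\Sigma(t)=D_x(u_-)\chi(u_-)|u_-'|+D_x(u_+)\chi(u_+)|u_+'|
$$

is integrable. Müntz's theorem states that, if $I$ is a set of positive integers with $\sum_{i\in I}1/i=\infty$, the span of $\{t^i:i\in I\}$ is uniformly dense in the continuous functions on $[0,t_{\max}]$ that vanish at 0. For a heavy class, $\Sigma$ therefore vanishes almost everywhere.

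A second heavy class gives the same equation with another weight, $\tilde\chi$. If the two starting sizes differ by $\Delta N$ and their ranks by $\Delta k$, then

$$
\frac{\tilde\chi(u)}{\chi(u)}=t(u)^{\Delta N/q}\Big(\frac u{1-u}\Big)^{\Delta k-j\Delta N/q}.
$$

The last exponent is not zero, because $q$ does not divide $j\Delta N$. The ratio thus takes different values at $u_-$ and $u_+$, and the two linear equations force $D_x(u_\pm)=0$ for almost every $t$. By right continuity, $D_x=0$ for almost every $x$, so $B$ factorizes.

For the second claim, let $\chi$ be the weight of the prescribed class. Choose a nonzero smooth $D$ with compact support in $(0,1-\alpha)$. Extend it to $(1-\alpha,1)$ by requiring $\Sigma=0$ with $D$ in place of $D_x$. The extension is also smooth and compactly supported.

Take a bounded $g$ with ${\rm E}\,g(X)=0$ that is not almost surely zero, scaled so that $\sup|g|\sup|D'|<1$. Then $T_x(u)=u+g(x)D(u)$ is an increasing diffeomorphism of $[0,1]$. If $B$ is uniform and independent of $X$, the score $T_X^{-1}(B)$ is marginally uniform and has $D_x=g(x)D$. It satisfies (9) on the whole class and does not factorize. $\square$

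**Proof of Theorem 3.1.** With $\nu(t)=\#\{i:b_i\le t\}$, we have

$$
R(b)=\frac1n\int[\min(\nu(t),k)-\tau\nu(t)]\,dt .
$$

Let $\Gamma(u)=\frac1n{\rm E}[\min(\nu,k)-\tau\nu]$ for $\nu\sim{\rm Bin}(n,u)$. Then $\Gamma'(u)={\rm Prob}({\rm Bin}(N,u)<k)-\tau$ is decreasing, so $\Gamma$ is concave. If $G^h$ is the distribution function of $B=S-h(X)$, then $\Gamma'(G^h(t))={\rm Prob}(Q_h>t)-\tau$. For bounded $g$, Fubini's theorem and concavity give

$$
\begin{aligned}
\ell(h+g)-\ell(h)&=\int\big[\Gamma(G^{h+g}(t))-\Gamma(G^h(t))\big]dt\\
&\le\int\big({\rm Prob}(Q_h>t)-\tau\big)\big(G^{h+g}(t)-G^h(t)\big)dt\\
&={\rm E}\int_0^{g(X)}\big[{\rm Prob}(B<Q_h+u\mid X)-\tau\big]du\\
&\le{\rm E}[(c_h-\tau)g]+\frac K{1+\beta}{\rm E}|g|^{1+\beta}.
\end{aligned}
$$

The last line uses the Hölder bound and the independence of $Q_h$ and the test sample. Take $g=-{\rm sign}(c_h-\tau)\,(|c_h-\tau|/K)^{1/\beta}$. Then

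$$
\min\ell-\ell(h)\le-\frac\beta{1+\beta}K^{-1/\beta}\,{\rm E}|c_h-\tau|^{1+1/\beta},
$$

which is the first claim.

For the second, apply (4) to the scores $W_i-h(X_i)$, with $\phi_i$ the acceptance indicators of $B_*$. That inequality only needs $\sum_i\phi_i=k$. Taking expectations gives ${\rm E}[a_nW]-{\rm E}[c_h(X)h(X)]\le L_*-\tau{\rm E}\,h(X)$. $\square$
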